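\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Rd}{R_{\mathrm{dist}}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\RMN}{R_{\mathrm{MN}}}

\begin{document}
\title{On the Price of Demand Privacy in Secure Coded Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To decode a coded multicast signal, a user cancels packets requested by other users, and this can disclose their demands. Cheng, Liang and Wei hid distinct demands by adding cached packets of other files to each signal, and found schemes that are optimal among those given by secure placement delivery arrays (SPDAs). We ask how small the rate can be when the array structure is dropped. We keep uncoded placement, non-colluding users, long packets, and keys and headers that are not charged, but allow arbitrary delivery. Fix the memory ratio in $(0,1)$, let the number $K$ of users grow, and let there be at least $2K-1$ files. For distinct demands, the optimal private rate exceeds the Maddah-Ali--Niesen rate by $\Theta(1/K^2)$, and we determine the leading term of this gap exactly. The gap of SPDA schemes does not tend to zero. For memory ratios above $1/2$, a gap of order $1/K^2$ is attained with subpacketization independent of the number of files. If repeated demands must also be served privately, the gap becomes $\Theta(1/K)$. For two users with distinct demands we find the whole tradeoff for every library of at least three files. As the library grows, its nontrivial part converges to an arc of an ellipse.
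\end{abstract}

\begin{IEEEkeywords}
Coded caching, private demands, uncoded placement, converse bound, transmission rate
\end{IEEEkeywords}

\section{Introduction}
Content stored near the users while a network is idle need not be sent when it is busy. Coding increases this saving, because one signal can then serve many users. However, each of them must remove the parts intended for the others, and so may learn what they have asked for. This paper measures the extra traffic needed to prevent this when the caches hold plain pieces of the files.

\subsection{Coded caching system}
In the system of Maddah-Ali and Niesen \cite{MN}, a server with $N$ files broadcasts to $K$ users. Each user can store $M$ files, and $\mu=M/N$ is the memory ratio. A scheme has two phases.
\begin{itemize}
\item Placement phase: every file is cut into $F$ packets, and the caches are filled before the demands are known. The number $F$ is the subpacketization. The placement is \emph{uncoded} if packets are stored unchanged.
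\item Delivery phase: each user requests a file, and the server broadcasts a message from which all users decode. Its length in files is the rate $R$.
\end{itemize}
The MN scheme has rate $(K-t)/(t+1)$ at $\mu=t/K$. The linear interpolation $\RMN$ of these points is optimal for uncoded placement and $N\ge K$ \cite{WTP,YMA}. For $\kappa\ge0$, put
\begin{equation}\label{eq-Phi}
R_0=\frac{K(1-\mu)}{K\mu+1},\qquad
\Phi(\kappa)=\kappa+\kappa^2+f(1-f),\quad\text{where } f=K\mu-\kappa-\lfloor K\mu-\kappa\rfloor .
\end{equation}
For fixed $\mu\in(0,1)$ and $K\to\infty$, identity \eqref{eq-identity} below gives $\RMN=R_0+(\Phi(0)+o(1))/(\mu^3K^2)$.

\subsection{Secure coded caching with private demands}
Sengupta, Tandon and Clancy \cite{STC} used one-time pads to protect the broadcast from wiretappers. Wan and Caire \cite{WC} and Kamath \cite{Kamath} protected the demands from the other users by introducing virtual users. The paper \cite{WC} also gives an MDS-based scheme for $\mu\ge1/2$ in which every signal involves every file. Yan and Tuninetti \cite{YT} attained the MN rate privately with at most one extra file of \emph{coded} cache content. With unrestricted placement, the optimal private rate is known for two users \cite{GRKDK} and in certain ranges of small caches \cite{LLKL} and large caches \cite{XCCX}.

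Cheng, Liang and Wei \cite{CLW} considered wiretappers and demand privacy together, with uncoded placement and distinct demands. They introduced SPDAs, whose rate and subpacketization do not depend on $N$. Substituting $Z/F=2\mu-1$ in their Lemma 1 shows that every SPDA scheme satisfies
\begin{equation}\label{eq-SPDA}
R\ge\frac{K\mu(1-\mu)}{\mu+K(2\mu-1)},
\end{equation}
and one of their three families attains this bound. Table \ref{tab-known} compares these approaches.

\begin{table}[!htbp]
\centering
\caption{Known private schemes, for fixed $\mu$, $K\to\infty$ and $N\ge 2K-1$}\label{tab-known}
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Placement & Demands & Memory ratio & $R-\RMN$\\ \hline
SPDA \cite{CLW} & uncoded & distinct & $1/2<\mu<1$ & $\Omega(1)$\\ \hline
Virtual users \cite{WC,Kamath} & uncoded & all & $0<\mu<1$ & $O(1/K)$\\ \hline
Privacy keys \cite{YT} & coded & all & $0<\mu<1$ & $O(1/N)$\\ \hline
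\end{tabular}
\end{table}

These results do not say how far the schemes of \cite{CLW} can be improved. The bound \eqref{eq-SPDA} applies only to SPDAs. The converses of \cite{YT,GRKDK,LLKL,XCCX} allow coded placement, so by \cite{YT} they cannot give a gap above $\RMN$ that survives as $N\to\infty$. We are not aware of an earlier information-theoretic converse that gives such a gap for uncoded placement.

\subsection{Contributions and organization}
Let $\Rd$ be the optimal private rate with uncoded placement when the demands are distinct, and let $\Rall$ be the optimal rate when they may repeat. As in \cite{CLW}, users do not collude, packets are long, and keys and headers are not charged. Our main result is that, for fixed $\mu\in(0,1)$, $K\to\infty$ and $N\ge2K-1$,
\begin{equation}\label{eq-main}
\Rd=R_0+\frac{\Phi(\kappa)+o(1)}{\mu^3K^2},\qquad \kappa=\frac{1-\mu}{\mu}.
\end{equation}
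The term $f(1-f)$ in \eqref{eq-Phi} is $1$-Lipschitz in $\kappa$, so $\Phi(\kappa)-\Phi(0)\ge\kappa^2$. Thus privacy has a positive price of order $1/K^2$, however large the library is. Table \ref{tab-main} lists our results. The lower bounds hold for nonlinear delivery, random and unequal placement of the files, and keys of any length.

\begin{table}[!htbp]
\centering
\caption{Our results for uncoded placement. In the first three rows $\mu$ is fixed and $K\to\infty$}\label{tab-main}
\begin{tabular}{|l|l|l|}
\hline
 & Parameters & Result\\ \hline
Theorem \ref{th-second} & $0<\mu<1$, $N\ge2K-1$ & $\Rd$ is given by \eqref{eq-main}\\ \hline
Theorem \ref{th-repeat} & $0<\mu<1$, $N\ge2K-1$ & $\Rall=\RMN+\Theta(1/K)$\\ \hline
Theorem \ref{th-full} & $1/2<\mu<1$, $N\ge K$, distinct demands & rate $\RMN+O(1/K^2)$ with $F$ independent of $N$\\ \hline
Corollary \ref{cor-threshold} & $K\ge2$, $N\ge2K-1$ & $\Rd=1-\mu$ if and only if $\mu\ge K/(K+1)$\\ \hline
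Theorem \ref{th-two} & $K=2$, $N\ge3$ & the exact value of $\Rd$ for every $\mu$\\ \hline
\end{tabular}
\end{table}

The idea behind \eqref{eq-main} is as follows. Unrequested files must interfere with a user's decoding just as requested files do. A signal for $t+1$ users carries requested packets cached by $t$ users, but its unrequested packets must be cached by all $t+1$. Each layer of the placement therefore needs a layer above it, and we show that the tail masses of these layers can decay by at most the factor $1-\mu$. The variance of the resulting geometric distribution gives the term $\kappa+\kappa^2$.

Section \ref{sec-model} gives the model. Section \ref{sec-design} introduces a combinatorial structure that extends SPDAs. Section \ref{sec-lower} proves the lower bounds, and Section \ref{sec-constr} gives the constructions and comparisons. Section \ref{sec-concl} concludes.

\section{System model with security}\label{sec-model}
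Write $[0,K)=\{0,\ldots,K-1\}$, and let $N\ge K\ge2$. The library $W=(W_0,\ldots,W_{N-1})$ consists of independent uniform files of $B$ bits, each cut into $F$ equal packets. For a set $P$ of packet indices, $\|P\|=|P|/F$ is its size in files. The server holds a finitely valued private random variable $\Omega$, independent of $W$, which includes all keys and permutations.

\begin{itemize}
\item \textbf{Placement phase:} $\Omega$ determines, for each packet $p$, the set $T_p\subseteq[0,K)$ of users that cache it. The set $\cZ_k=\{p: k\in T_p\}$ satisfies $\|\cZ_k\|\le M$.
\item \textbf{Delivery phase:} Given the demand vector $\bd=(d_0,\ldots,d_{K-1})$, the server sends a function $X$ of $(\Omega,\bd,W)$ that takes at most $2^{RB}$ values. User $k$ observes a function $Y_k$ of $(X,\Omega,\bd)$ that determines $d_k$ and $\cZ_k$. Its \emph{view} consists of $Y_k$ and the contents of the packets in $\cZ_k$. The file $W_{d_k}$ must be a function of the view.
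\end{itemize}
A scheme is \emph{private} on a set $\cD$ of demand vectors if the view of user $k$ has the same law under any $\bd,\bd'\in\cD$ with $d_k=d'_k$. It is \emph{secure} if $X$ is independent of $W$.

Keys, headers and the position messages of \cite{CLW} are functions of $(\Omega,\bd)$, so they can be included in $Y_k$ at no cost. As in the privacy proof of \cite{CLW}, the packet indices in a header are part of what a user sees. Our lower bounds do not use security, and they allow $Y_k$ to contain only part of $X$. Our constructions are secure, and they are private when every user sees all of $X$.

A rate $R$ is \emph{achievable} if, for some fixed $F$ and some fixed law of the placement $(T_p)$, private schemes exist for arbitrarily large $B$. The infimum of the achievable rates is $\Rd$ when $\cD$ consists of the vectors with distinct entries, and $\Rall$ when $\cD=[0,N)^K$.

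The \emph{profile} of a placement is $a=(a_0,\ldots,a_K)$, where $a_t$ is the expected fraction of the library's packets with $|T_p|=t$. Throughout, we write
\[
s=K\mu,\qquad \bar t=\sum_t ta_t\le s,\qquad u_t=\frac{K-t}{K}a_t,\qquad x_t=\frac tK a_t,\qquad R_a=\sum_t\frac{K-t}{t+1}a_t .
\]
Since $\frac1{t+1}=\frac1{s+1}-\frac{t-s}{(s+1)^2}+\frac{(t-s)^2}{(s+1)^2(t+1)}$, we have
\begin{equation}\label{eq-identity}
R_a=R_0+\frac{K+1}{(s+1)^2}\left(s-\bar t+\sum_ta_t\frac{(t-s)^2}{t+1}\right).
\end{equation}
The probability that none of $i$ random distinct users caches a random packet is $\nu_i=\sum_ta_t\binom{K-t}{i}/\binom Ki$. The standard identity $\sum_{i\ge1}\binom{K-t}{i}/\binom Ki=\frac{K-t}{t+1}$ gives $\nu_1+\cdots+\nu_K=R_a$.

\section{Private coded caching schemes based on secure delivery designs}\label{sec-design}

\subsection{Secure delivery design}
\begin{definition}\label{def-design}
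A \emph{secure delivery design} has $F$ packet labels and $S$ signals. Each label is assigned a set of users, called its \emph{class}, who cache the packet with that label in every file. Each signal is assigned a nonempty set of users, called its \emph{group}. For every vector $\bd$ of distinct demands, each signal is filled with at most one packet from each file. The set of files that occur in it is its \emph{support}. For every user $k$, the signals whose groups contain $k$ must satisfy the following conditions.
\begin{itemize}
\item[C1.] Each contains a packet of file $d_k$ that $k$ does not cache, and $k$ caches all its other packets.
\item[C2.] No packet occurs in two of them, and every packet of file $d_k$ not cached by $k$ occurs in one.
\item[C3.] The multiset of their supports depends on $\bd$ only through $d_k$.
\end{itemize}
\end{definition}

An SPDA gives a design in which every support is the whole library. The union of designs with disjoint label sets is a design, so memory sharing is available.

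\begin{example}\label{ex-small}
Let $K=2$, $N=4$ and $F=6$. Give label $0$ the class $\emptyset$, labels $1,2$ the class $\{0\}$, labels $3,4$ the class $\{1\}$, and label $5$ the class $\{0,1\}$. For $\bd=(0,1)$, use the following groups and signals:
\begin{align*}
\{0,1\}&:\ W_{0,3}\oplus W_{1,1}\oplus W_{2,5}, & \{0\}&:\ W_{0,0}\oplus W_{2,1}\oplus W_{3,1},\\
\{0,1\}&:\ W_{0,4}\oplus W_{1,2}\oplus W_{3,5}, & \{1\}&:\ W_{1,0}\oplus W_{2,3}\oplus W_{3,3}.
\end{align*}
For other demands, rename the files. Each user sees its own file together with each pair of the other files exactly once. Here $\mu=1/2$ and $S/F=2/3$, whereas \eqref{eq-SPDA} gives $R\ge1$ for SPDAs.
\end{example}

\subsection{The scheme realized by a design}
We use the keys of \cite{STC} and the secret packet permutations of \cite{WC,CLW}. We also permute the time slots, as in \cite{GRKDK}.

\begin{theorem}\label{th-design}
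A secure delivery design gives a secure scheme with uncoded placement, subpacketization $F$ and rate $S/F$ that is private on distinct demands. Each user stores one key for each packet that it misses from a file.
\end{theorem}
\begin{proof}
The server chooses, independently and uniformly, a bijection $\phi_n$ from the labels to the packets of each file $n$, a bijection $\pi$ from the signals to $S$ time slots, and a key of $B/F$ bits for each slot. The key of a slot is given to the group of its signal. In each slot the server sends the XOR of the key and the packets of the signal. It tells the members of the group privately which packets these are. The broadcast is uniform and independent of $W$, and every user decodes by C1 and C2.

Fix $k$ and $\bd,\bd'$ with $d_k=d'_k$. By C3 there is a permutation $\beta$ of the signals of user $k$ such that the support of $\sigma$ under $\bd$ equals that of $\beta(\sigma)$ under $\bd'$. Extend $\beta$ by the identity to all signals. For each file $n$, map its label in $\sigma$ under $\bd$ to its label in $\beta(\sigma)$ under $\bd'$, as $\sigma$ ranges over the signals of user $k$ that involve $n$. By C1 and C2, this map extends to a permutation $\beta_n$ of the labels that preserves the set cached by $k$.

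Now replace $(\bd,\phi_n,\pi)$ by $(\bd',\phi_n\beta_n^{-1},\pi\beta^{-1})$. This preserves the law of the permutations. It leaves unchanged the cache, slots, keys and headers of user $k$, and the contents of its slots. Under either demand, the other slots are uniform and independent of all these, because their keys are unknown to $k$. Hence the two views have the same law.
\end{proof}

\begin{remark}\label{rem-public}
If every support is the whole library, we may take $\beta$ to be the identity. Then $\pi$ is unnecessary and the groups may be public, as in \cite{CLW}.
\end{remark}

\section{The minimum transmission rate}\label{sec-lower}
We combine the sequential decoding argument of \cite{WTP,YMA} with the equality in law of a user's views, which also underlies the converses of \cite{GRKDK,XCCX}. Executions of the scheme are joined by conditional resampling, in the manner of \cite{ZY}. The new ingredient is a rank function on the packets known to one user. Privacy makes it the same in two executions, and we bound it from above in one and from below in the other.

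\subsection{Parallel runs}
Fix a scheme that is private on $\cD$. Let $\Lambda$ be a finitely valued random variable that specifies all the demand vectors to be used, including $\bd,\bd'\in\cD$ with $d_k=d'_k$. The \emph{main run} executes the scheme with demand $\bd$ and with $(\Omega,W)$ independent of $\Lambda$.

Given $\Lambda$ and the resulting view of user $k$, draw $(\Omega',W')$ from the conditional law of the server's randomness and library given this view under the demand $\bd'$. By privacy this is well defined, and $(\Omega',W')$ has the law of $(\Omega,W)$ and is independent of $\Lambda$. We call $(\Omega',\bd',W')$ a \emph{parallel run for user $k$}, and write $T'_p$ for its placement. User $k$ has the same view in both runs.

We will use finitely many parallel runs, drawn conditionally independently. Let $\Theta$ consist of $\Lambda$ and the placements of all the runs. Write $H_\theta$ for entropy, in units of $B$ bits, under the conditional law given $\Theta=\theta$. Inside an entropy, a set of packets stands for its contents. For each run put
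\[
J=N-H_\theta(W\mid X,\Omega),
\]
using the variables of that run. The number of values of $\Theta$ is bounded independently of $B$, so $\E J\le (H(X)+H(\Theta))/B\le R+O(1/B)$. Since $B$ can be arbitrarily large, we absorb the last term into $R$ and write
\begin{equation}\label{eq-J}
\E J\le R\qquad\text{in every run.}
\end{equation}

Fix $\theta$ and a run. Let $\cM_k$ be the set of packets of file $d_k$ outside $\cZ_k$, and let $\cC_k=\cZ_k\cup\cM_k$. For $P\subseteq\cC_k$ define
\begin{equation}\label{eq-psi}
\psi_k(P)=\|P\|-H_\theta(P\mid Y_k,\cC_k\setminus P)
=\|P\|-H_\theta(\cC_k\mid Y_k)+H_\theta(\cC_k\setminus P\mid Y_k).
\end{equation}
The next three lemmas hold for each $\theta$. They do not require the packets to be independent given $\theta$.

\begin{lemma}\label{le-rank}
The function $\psi_k$ is nondecreasing and submodular. It satisfies $0\le\psi_k(P)\le\|P\|$, and $\psi_k(P)=\|P\|$ for $P\subseteq\cM_k$. It is the same in the main run and in every parallel run for user $k$.
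\end{lemma}
\begin{proof}
Submodularity follows from the second expression in \eqref{eq-psi}. Adding a packet to $P$ raises its first term by $1/F$ and lowers its last term by at most $1/F$, so $\psi_k$ is nondecreasing. The first expression gives $\psi_k(\emptyset)=0$ and $\psi_k(P)\le\|P\|$, with equality on subsets of $\cM_k$ by decodability. Finally, $Y_k$, $\cC_k$ and the contents of $\cC_k$ are functions of the common view.
\end{proof}

List the packets of a set $P\subseteq\cC_k$ in some order. Let $v_p$ be the increase in $\psi_k$ when $p$ is added to its predecessors, and let $v_p=0$ outside $P$. These are the \emph{greedy weights} \cite{Edmonds}. Writing $v(P')=\sum_{p\in P'}v_p$, Lemma \ref{le-rank} gives $0\le v_p\le1/F$, $v(P)=\psi_k(P)$, and $v(P')\le\psi_k(P')$ for all $P'\subseteq\cC_k$.

\begin{lemma}\label{le-weights}
Let $E_p=\{k:p\in\cC_k\}$, and for each user $k$ let $v^k$ be greedy weights on a subset of $\cC_k$. Then
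\[
J\ge\sum_k\sum_{p\in\cC_k}\frac{v^k_p}{|E_p|}.
\]
\end{lemma}
\begin{proof}
Order the users, and let $P_k$ be the set of packets $p$ for which $k$ is the first element of $E_p$. Expand $H_\theta(W\mid X,\Omega)$ by the chain rule, taking the sets $P_k$ in order and the remaining packets last. The set $\cC_k\setminus P_k$ is covered by the sets preceding $P_k$, and $Y_k$ is a function of $(X,\Omega)$ given $\theta$. So the term for $P_k$ is at most $\|P_k\|-\psi_k(P_k)$. Hence $J\ge\sum_k\psi_k(P_k)\ge\sum_kv^k(P_k)$. Averaging over all orders proves the claim.
\end{proof}

Take uniformly random distinct demands and the greedy weights on $\cM_k$. Lemma \ref{le-weights} then recovers the bound of \cite{WTP,YMA}:
\[
\Delta:=R-R_a\ge0 .
\]

\begin{lemma}\label{le-acyclic}
Suppose that in some run the users $k,j_1,\ldots,j_r$ request distinct files. Let $Q_i$ be the set of packets of the file requested by $j_i$ that none of $j_1,\ldots,j_i$ caches in this run, and let $Q=\bigcup_iQ_i$. Then for every $P\subseteq Q\cap\cZ_k$,
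\[
\|P\|-\psi_k(P)\le J-\|\cM_k\|-\|Q\setminus\cZ_k\| .
\]
\end{lemma}
\begin{proof}
By decodability,
\[
H_\theta(\cM_k\mid Y_k,\cZ_k\setminus P)+H_\theta(P\mid Y_k,\cC_k\setminus P)
=H_\theta(\cM_k\cup P\mid Y_k,\cZ_k\setminus P)\le\|P\|.
\]
So the first term is at most $\psi_k(P)$. Now expand $H_\theta(W\mid X,\Omega)$ in three steps. First take all packets outside the disjoint union $\cM_k\cup P\cup(Q\setminus\cZ_k)$, which contribute at most their size. They include $\cZ_k\setminus P$. Next take $\cM_k$, which therefore contributes at most $\psi_k(P)$.

The remaining packets lie in $Q$ and contribute nothing. Indeed, user $j_i$ caches no packet of $Q_i\cup\cdots\cup Q_r$, so $Q_1,\ldots,Q_r$ can be decoded in turn.
\end{proof}

From now on, $\E$ also averages over a uniformly random user $k$. We will apply Lemma \ref{le-acyclic} with $(k,j_1,\ldots,j_r)$ a uniform tuple of distinct users, with each requested file uniform given this tuple, and with all these choices independent of the placement of the run. By \eqref{eq-J}, it then gives
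\begin{equation}\label{eq-deficit}
\E\big[\|P\|-\psi_k(P)\big]\le R-(\nu_1+\cdots+\nu_{r+1})=\Delta+\sum_{i>r+1}\nu_i .
\end{equation}

\subsection{Distinct demands}
\begin{theorem}\label{th-layers}
Let $N\ge2K-1$, and let $R$ be achievable on distinct demands by an uncoded placement with profile $a$. For every integer $1\le g\le K-1$ and every real $\gamma>0$,
\begin{equation}\label{eq-layers}
\sum_{t\ge g}u_t\le\frac{K-1}{\gamma}\sum_{t>g}x_t+\sum_{t<\gamma}\Big(1-\frac t\gamma\Big)u_t+\Big(1+\frac{g(g+1)}{K}\Big)\Delta .
\end{equation}
\end{theorem}
\begin{proof}
Choose a uniform sequence of $2K-1$ distinct files. The first $K$ are the demands of the main run, and we call the others \emph{spare}. For each $k$, take a parallel run in which the other users request the spare files, one each. Split the packets of the spare files in $\cZ_k$ into the set $P_k^-$ of those with $|T_p|\le g$ and the set $P_k^+$ of those with $|T_p|>g$. Here $T_p$ refers to the main run. We estimate $\E\psi_k(P_k^-)$ in two ways.

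\emph{The main run.} Split $\cM_k$ into $\cM_k^-$, where $|T_p|<g$, and $\cM_k^+$, where $|T_p|\ge g$. Put
\[
e_k=\psi_k(\cM_k^-\cup P_k^-)-\|\cM_k^-\|\ge0.
\]
Take greedy weights in the order $\cM_k^-,P_k^-,\cM_k^+$. They equal $1/F$ on $\cM_k^-$. Their sum is $e_k$ on $P_k^-$ and at least $\|\cM_k^+\|-e_k$ on $\cM_k^+$.

We have $|E_p|=|T_p|\le g$ on $P_k^-$, and $|E_p|=|T_p|+1\ge g+1$ on $\cM_k^+$. Compared with the weights $1/F$ on $\cM_k$, the sum for user $k$ in Lemma \ref{le-weights} thus gains at least $e_k/g$ and loses at most $e_k/(g+1)$. So $R\ge R_a+K\E e_k/(g(g+1))$. By monotonicity,
\begin{equation}\label{eq-up}
\E\psi_k(P_k^-)\le\E\|\cM_k^-\|+\E e_k\le\sum_{t<g}u_t+\frac{g(g+1)}{K}\Delta .
\end{equation}

\emph{The parallel run.} Let $j_1,\ldots,j_{K-1}$ be a uniform ordering of the users other than $k$, and let $Q$ be as in Lemma \ref{le-acyclic}. Applying \eqref{eq-deficit} to $Q\cap P_k^-$ gives $\E\psi_k(P_k^-)\ge\E\|Q\cap P_k^-\|-\Delta$.

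Let $p\in\cZ_k$ belong to the spare file requested by $j$. Given $\theta$, the probability that $p\in Q$ is $w_p=1/|T'_p|$ if $j\notin T'_p$, and $w_p=0$ otherwise. The packets of the first kind with $|T'_p|=t$ have expected total size $(K-1)a_t\frac{t(K-t)}{K(K-1)}=tu_t$. Moreover,
\[
\sum_{p\in P_k^-}w_p\ge\sum_{p\in P_k^-\cup P_k^+}\min\{w_p,1/\gamma\}-\frac{|P_k^+|}{\gamma},
\qquad
\E\|P_k^+\|=(K-1)\sum_{t>g}x_t .
\]
Therefore
\[
\E\psi_k(P_k^-)\ge\sum_tu_t\min\{1,t/\gamma\}-\frac{K-1}{\gamma}\sum_{t>g}x_t-\Delta .
\]
Comparing this with \eqref{eq-up} proves \eqref{eq-layers}.
\end{proof}

\begin{theorem}\label{th-lower}
Fix $\mu\in(0,1)$ and put $\kappa=(1-\mu)/\mu$. As $K\to\infty$, uniformly in $N\ge2K-1$,
\[
\Rd\ge R_0+\frac{\Phi(\kappa)-o(1)}{\mu^3K^2}.
\]
\end{theorem}
\begin{proof}
Otherwise there are $\varepsilon>0$ and a sequence of schemes with $K\to\infty$ and $\mu^3K^2(R-R_0)\le\Phi(\kappa)-\varepsilon$. Since $\Delta\ge0$ and $\bar t\le s$, identity \eqref{eq-identity} gives
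\[
\Delta=O(K^{-2}),\qquad s-\bar t=O(K^{-1}),\qquad \sum_ta_t(t-s)^2=O(1).
\]
Let $t_0=\lfloor s-\kappa\rfloor$, and let $t$ have law $a$. Pass to a subsequence on which $s-\kappa-t_0\to f\in[0,1]$ and $t-t_0$ converges in law to an integer random variable $\xi$. The bound on the second moments gives $\E\xi=\kappa+f$ and $\E\xi^2<\infty$.

Apply \eqref{eq-layers} with $\gamma=s$ and $g=t_0+i$, for a fixed $i\ge1$. The last two terms tend to zero, and in the limit
\[
(1-\mu)\Pr(\xi\ge i)\le\Pr(\xi\ge i+1).
\]
Multiply by $2i$ and sum over $i\ge1$. With $\xi_+=\max\{\xi,0\}$, we obtain $(1-\mu)\E[\xi_+(\xi_++1)]\le\E[\xi_+(\xi_+-1)]$. Hence $\E\xi^2\ge\E\xi_+^2\ge(1+2\kappa)\E\xi_+\ge(1+2\kappa)\E\xi$, and
\[
\operatorname{Var}\xi\ge(\kappa+f)(1+\kappa-f)=\kappa+\kappa^2+f(1-f)=\lim\Phi(\kappa).
\]
But \eqref{eq-identity} and Fatou's lemma give $\liminf\mu^3K^2(R-R_0)\ge\operatorname{Var}\xi$, a contradiction.
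\end{proof}

\subsection{Repeated demands}
When demands may repeat, many users can request each spare file in the parallel run. The probabilities $w_p$ are then almost constant within a file, and the bound becomes stronger by a factor of order $K$.

\begin{theorem}\label{th-repeat}
For each $\mu\in(0,1)$ there is $c>0$ such that, for all sufficiently large $K$ and all $N\ge2K-1$,
\[
R_0+\frac cK\le\Rall\le R_0+\frac{1-\mu}{\mu^2K}+\frac{1}{\mu NK}.
\]
\end{theorem}
\begin{proof}
Put $\kappa=(1-\mu)/\mu$, so that $R_0=\kappa-\kappa/(s+1)$. The virtual-user scheme \cite[Theorem 2]{WC} has uncoded placement, is private on all demands, and has rate $(NK-t)/(t+1)$ at memory ratio $t/(NK)$ for $1\le t\le NK$. For $t=\lfloor\mu NK\rfloor$ this rate is at most $\kappa+1/(\mu NK)$, which proves the upper bound.

If the lower bound fails, there is a sequence of schemes with $K\to\infty$ and $R\le R_0+o(1/K)$. By \eqref{eq-identity}, we have $\Delta=o(1/K)$, $s-\bar t=o(1)$ and $\sum_ta_t(t-s)^2/(t+1)=o(1)$. Consequently
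\begin{equation}\label{eq-small}
\sigma^2:=\sum_ta_t(t-s)^2=o(K),\qquad \zeta:=\sum_{t<s/2}\frac{Ka_t}{t+1}=o(1/K).
\end{equation}
We will show that $R\ge\kappa-o(1/K)$, which is a contradiction.

\emph{Step 1: the runs.} Let $\lambda=1-\mu/2$, $r=\lfloor K^{1/4}\rfloor$, and $h_i=\lfloor K/(2i^2)\rfloor$ for $1\le i\le r$. For large $K$, we have $h_i\ge K/(4i^2)$ and $\sum_ih_i\le K-1$. Choose a uniform sequence of $K+r$ distinct files. The first $K$ are the demands of the main run, and the others are $n_1,\ldots,n_r$.

For each $k$, choose uniformly random disjoint sets $G_1,\ldots,G_r$ of users other than $k$, with $|G_i|=h_i$, and include them in $\Lambda$. In the parallel run for $k$, the users in $G_i$ request $n_i$ and all remaining users request $d_k$. Choose representatives $j_i\in G_i$ independently and uniformly. Let $Q$ be the set of Lemma \ref{le-acyclic} in this run, and let $P=Q\cap\cZ_k$.

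We have $\sum_{i>r}\nu_i\le\zeta+K\lambda^r=o(1/K)$ and $\E\|P\|=\sum_{i\le r}(\nu_i-\nu_{i+1})=\nu_1-\nu_{r+1}$. By \eqref{eq-deficit}, both $\E\|P\|$ and $\E\psi_k(P)$ equal $1-\mu+o(1/K)$.

Now apply Lemma \ref{le-weights} in the main run, with greedy weights on $P$. There $E_p=T_p$ for $p\in P$. Using $1/t\ge2/s-t/s^2$ and $v_p\le1/F$, we obtain
\[
R\ge K\left(\frac{2\E\psi_k(P)-\E\|P\|}{s}-\frac{\Gamma}{s^2}\right)=\kappa-\frac{\Gamma}{\mu^2K}-o(1/K),
\qquad \Gamma:=\frac1F\,\E\sum_{p\in P}(|T_p|-s).
\]

\emph{Step 2: $\Gamma\le o(1)$.} Let $p_i$ be a uniform packet of file $n_i$. Both $|T_{p_i}|$ and $|T'_{p_i}|$ have law $a$. Averaging over the representatives gives
\[
\Gamma=\sum_{i=1}^r\E\big[\mathbf 1_{\{k\in T_{p_i}\}}\,w_i\,(|T_{p_i}|-s)\big],
\qquad w_i=\prod_{l\le i}\frac{|G_l\setminus T'_{p_i}|}{h_l}.
\]
If $w_i$ is replaced by $(1-\mu)^i$, this sum becomes
\[
\sum_{i=1}^r(1-\mu)^i\,\frac{\sigma^2+s(\bar t-s)}{K}\le\frac{\kappa\sigma^2}{K}=o(1).
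\]
The error in this replacement is at most
\begin{equation}\label{eq-error}
\sum_{i=1}^r\E\Big[\big|w_i-(1-\mu)^i\big|\cdot\big||T_{p_i}|-s\big|\Big].
\end{equation}
Since $k$ is uniform, $(G_l)$ is a uniform sequence of disjoint subsets of $[0,K)$ of the given sizes, independent of $T'_{p_i}$. So, given $|T'_{p_i}|=t$, the mean of $w_i$ is $\binom{K-t}{i}/\binom Ki$. The events $|T'_{p_i}|<s/2$ therefore contribute at most $K(1+\kappa)\zeta=o(1)$ to \eqref{eq-error}.

Now condition on a value of $T'_{p_i}$ of size $t\ge s/2$, and put $y=1-t/K\le\lambda$. Comparison with sampling with replacement gives $\E w_i\ge y^i-i^2/K$. Next, $\E w_i^2$ is the probability that two independent choices of representatives of $G_1,\ldots,G_i$ both avoid $T'_{p_i}$. They agree in $G_l$ with probability $1/h_l$, independently for different $l$. Given where they agree, the chosen users form a uniform set of the corresponding size. Hence, for large $K$,
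\[
\E w_i^2\le\prod_{l\le i}\Big(y^2+\frac1{h_l}\Big)\le\Big(y^2+\frac{4i^2}{K}\Big)^i\le y^{2i}+\frac{4i^3\lambda^{i-1}}{K},
\]
where we used $\lambda^2+4/\sqrt K\le\lambda$. It follows that $\E(w_i-y^i)^2\le6i^3\lambda^{i-1}/K$. Also $|y^i-(1-\mu)^i|\le i\lambda^{i-1}|t-s|/K$. By the Cauchy--Schwarz inequality, the rest of \eqref{eq-error} is at most
\[
\sigma\sum_{i\ge1}\left(\sqrt{\frac{6i^3\lambda^{i-1}}{K}}+\frac{i\lambda^{i-1}\sigma}{K}\right)=O\Big(\frac{\sigma}{\sqrt K}+\frac{\sigma^2}{K}\Big),
\]
which is $o(1)$ by \eqref{eq-small}.
\end{proof}

\subsection{Two users}
For $K=2$ we use one parallel run for every possible demand of the other user.

\begin{theorem}\label{th-two-lower}
Let $K=2$ and $L=N-1\ge2$. Then $\Rd\ge1-\mu$, and for every integer $0\le\ell\le L-1$,
\begin{equation}\label{eq-two}
L(L-1+2\ell)\,\Rd\ge\big(3L(L-1)+4\ell L-\ell(\ell+1)\big)(1-\mu)-L(L-1).
\end{equation}
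\end{theorem}
\begin{proof}
Let $R$ be achievable, and put $u=a_0+a_1/2\ge1-\mu$. Since $R\ge R_a=2a_0+a_1/2$, we have $R\ge u$ and
\begin{equation}\label{eq-a2}
a_2\le1-3u+R .
\end{equation}
Let the main run have uniform distinct demands. For each $k$ and each $m=d_k+i\bmod N$, $1\le i\le L$, take a parallel run for $k$ in which the other user requests $m$. Let $\cZ^m$ and $\cM^m$ be that user's cached and missing sets in this run. Partition $\cC_k$ into
\[
A_m=\cZ_k\cap\cM^m,\qquad O_m=\cZ_k\setminus(\cZ^m\cup\cM^m),\qquad V_m=\cC_k\setminus(A_m\cup O_m).
\]
In run $m$, expand $H_\theta(W\mid X,\Omega)$ in the following order: $V_m$, the packets outside $\cC_k\cup\cM^m$, then $\cM^m$, then $O_m$. The first two sets cover $\cZ^m$, so the third term vanishes. By \eqref{eq-psi},
\begin{align*}
N-J&\le H_\theta(V_m\mid Y_k)+\big(N-\|\cC_k\|-\|\cM^m\|+\|A_m\|\big)+H_\theta(O_m\mid Y_k,V_m\cup A_m)\\
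&=N-\|\cM^m\|-\psi_k(\cC_k)+\psi_k(A_m\cup O_m)-\psi_k(O_m).
\end{align*}
Add the packets of $A_m$ to $O_m$ one at a time, and let $v_p\in[0,1/F]$ be the increments of $\psi_k$. The sets $A_m$ lie in different files, so this defines one weight for each packet of their union. With $\Psi=\E\psi_k(\cC_k)\ge u$, the last inequality gives
\begin{equation}\label{eq-vA}
\E\sum_mv(A_m)\ge L(\Psi+u-R).
\end{equation}
By submodularity, $\psi_k(P\cup A)-\psi_k(P)\ge v(A)$ whenever $P\subseteq O_m$ and $A\subseteq A_m$.

Order the $L$ files $m$ at random. Let $Q_m$ consist of the packets of $A_m$ that belong to no $\cZ^{m'}$ with $m'$ earlier than $m$. Then $Q_m\subseteq O_{m'}$ for all such $m'$. Adding the sets $Q_m$ from last to first gives $\psi_k(\cC_k)\ge\sum_mv(Q_m)$.

For $p\in A_m$, let $b_p$ be the number of $m'\ne m$ with $p\in\cZ^{m'}$. Then $p\in Q_m$ with probability $1/(b_p+1)$. For integers $b\ge0$ we have $\ell(\ell+1)/(b+1)\ge2\ell-b$, since $(\ell-b)(\ell-b-1)\ge0$. Also $\E\sum_pb_pv_p\le L(L-1)a_2$, because each run $m'$ contributes only packets that both users cache in its $L-1$ unrequested files. Together with \eqref{eq-vA}, these facts give
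\[
\ell(\ell+1)\Psi\ge2\ell L(\Psi+u-R)-L(L-1)a_2 .
\]
As $2\ell L\ge\ell(\ell+1)$, the inequality remains true with $u$ in place of $\Psi$. Now use \eqref{eq-a2} and then $u\ge1-\mu$.
\end{proof}

\section{Constructions of secure delivery designs}\label{sec-constr}
Theorem \ref{th-layers} suggests a profile with a geometric tail. Truncated layered placements, in which each layer masks the one below, occur in Scheme C of \cite{GRKDK}, for virtual users, and in \cite{XCCX}, with coded caches. We first evaluate the profiles that we need.

\begin{lemma}\label{le-profile}
Fix $\mu\in(0,1)$ and let $K\to\infty$. Let $\rho$ be rational with $\rho(1-\mu)/\mu\to q\in(0,1)$, and let $t_1\le K$ be an integer with $t_1-s\to\infty$. There are an integer $t_0=s+O(1)$ and a rational $\eta\in[0,1]$ with the following property. Put
\[
\alpha_{t_0}=\eta\rho^{t_0},\qquad \alpha_t=\rho^t\ \ (t_0<t\le t_1),\qquad \alpha_t=0\ \ \text{otherwise},
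\]
and let $a_t$ be proportional to $\binom Kt\alpha_t$. Then $s-K^{-2}\le\bar t\le s$ and
\[
R_a=R_0+\frac{\Phi(\kappa)+o(1)}{\mu^3K^2},\qquad\kappa=\frac q{1-q}.
\]
\end{lemma}
\begin{proof}
Suppose that $t_0=s+O(1)$. For $t_0<t<t_1$, the ratio $a_{t+1}/a_t=\rho(K-t)/(t+1)$ is at most $q+o(1)$, and it tends to $q$ when $t-t_0$ is bounded. So $t_0\le\bar t\le t_0+1+\kappa+o(1)$. The mean is continuous in $\eta$, and the choices $(t_0,0)$ and $(t_0+1,1)$ give the same profile. Hence $t_0$ and a rational $\eta$ can be chosen with $s-K^{-2}\le\bar t\le s$.

Along any subsequence on which $a_{t_0}$ converges, $t-t_0$ converges with all its moments to a variable $\xi\ge0$. It satisfies $\Pr(\xi\ge i+1)=q\Pr(\xi\ge i)$ for $i\ge1$, and $\Pr(\xi\ge1)\ge q$ because $\eta\le1$. Thus $\E\xi=\kappa+f$ for some $f\in[0,1]$, and $\E\xi^2=(1+2\kappa)\E\xi$. Since $s-t_0\to\E\xi$, we get $\operatorname{Var}\xi=\kappa+\kappa^2+f(1-f)=\lim\Phi(\kappa)$. The claim follows from \eqref{eq-identity}.
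\end{proof}

\subsection{The case $\mu\ge1/2$ with subpacketization independent of $N$}
The delivery rule below is that of the MDS-based scheme of Wan and Caire \cite{WC}. We observe that distinct demands never use the layers below $t$. These layers can be deleted, and then no MDS code is needed.

\begin{construction}\label{const-full}
Let $0\le t\le K-1$. Take one label of class $T$ for each $T\subseteq[0,K)$ with $|T|\ge t$, and one signal with group $U$ for each $U\subseteq[0,K)$ with $|U|\ge t+1$. This signal contains the packet of class $U\triangle\{j\}$ from file $d_j$, for every user $j$, and the packet of class $U$ from every unrequested file. Here $\triangle$ denotes symmetric difference.
\end{construction}

\begin{theorem}\label{th-full}
For all $N\ge K$ and $0\le t\le K-1$, there is a secure scheme with uncoded placement and public groups, private on distinct demands, with
\[
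F=\sum_{i\ge t}\binom Ki,\qquad \mu=\frac1F\sum_{i\ge t}\frac iK\binom{K}{i},\qquad R=1-\frac1F\binom Kt .
\]
For fixed $\mu\in(1/2,1)$ and $K\to\infty$, memory sharing between two of these schemes gives
\[
R=R_0+\frac{\Phi\big(\frac{1-\mu}{2\mu-1}\big)+o(1)}{\mu^3K^2},
\]
with subpacketization independent of $N$.
\end{theorem}
\begin{proof}
Let $k\in U$. The class $U\triangle\{k\}$ does not contain $k$, while $U$ and $U\triangle\{j\}$, $j\ne k$, do. This is C1. The map $U\mapsto U\triangle\{j\}$ is injective, and a missing packet of class $T$ occurs in the signal of $T\cup\{k\}$. This is C2. All supports are the whole library, so C3 holds and Remark \ref{rem-public} applies. Counting labels and signals gives the parameters, and also $R=R_a$.

For the last claim, apply Lemma \ref{le-profile} with $\rho=1$ and $t_1=K$. Its profile is obtained by taking copies of the designs for $t_0$ and $t_0+1$ in the proportion $\eta:1-\eta$.
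\end{proof}

For $t=K-1$ the parameters are those of \cite[Theorem 3]{CLW} with $t=K-1$. This member of the SPDA family cannot be improved when $N\ge 2K-1$.

\begin{corollary}\label{cor-threshold}
Let $K\ge2$ and $N\ge2K-1$. Then $\Rd=1-\mu$ if and only if $\mu\ge K/(K+1)$.
\end{corollary}
\begin{proof}
We always have $R\ge R_a\ge\sum_tu_t\ge1-\mu$. The case $t=K-1$ gives $(\mu,R)=(\frac K{K+1},\frac1{K+1})$, and memory sharing with $(1,0)$ proves sufficiency.

Conversely, take achievable rates tending to $1-\mu$ whose profiles converge. In the limit all three inequalities are equalities. So $\Delta=0$, $a_t=0$ for $t<K-1$, and $u_{K-1}=1-\mu$. Then \eqref{eq-layers} with $g=\gamma=K-1$ gives $1-\mu\le a_K=1-K(1-\mu)$.
\end{proof}

\subsection{The case $0<\mu<1$}
To meet Theorem \ref{th-lower}, each file should occur in only about a fraction $\mu$ of a user's signals. We make the supports look exactly like independent random subsets of the library, while keeping the group sizes concentrated. The rare supports that cannot accommodate a large group are assigned to signals for single users.

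\begin{construction}\label{const-sparse}
Fix $\mu\in(0,1)$, let $K$ be large, and let $N\ge K$. Put $\varepsilon=K^{-1/3}$ and $t_1=\lceil s+\log^2K\rceil$, and choose a rational $\rho\in[\mu+2\varepsilon,\mu+3\varepsilon]$. Take $t_0$ and $(\alpha_t)$ from Lemma \ref{le-profile}, with $q=1-\mu$. Multiply all $\alpha_t$ by a common integer so that all the counts below are integers.

\emph{Labels and groups.} Each class $T$ has $\alpha_{|T|}$ labels. Each set $U$ with $t_0+1\le|U|\le t_1-1$ is the group of $\alpha_{|U|-1}$ \emph{multicast} signals. In addition, each user $k$ has one \emph{unicast} signal, with group $\{k\}$, for each label that it misses in a class of size $t_1-1$ or $t_1$. Let $\delta$ be the fraction of a user's signals that are unicast.

\emph{Supports.} Call an integer \emph{typical} if it lies in $[(\mu+\varepsilon)K,(\mu+4\varepsilon)K]$. Let $\mathsf P_k$ be the law of a subset of $[0,N)\setminus\{d_k\}$ that contains each file independently with probability $\rho$. Let $\mathsf P_k^\circ$ be this law conditioned on the subset containing a typical number of requested files, and put
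\[
\mathsf P_k^\bullet=\big(\mathsf P_k-(1-\delta)\mathsf P_k^\circ\big)/\delta .
\]
Assign supports to the signals of each group in exactly the following rational proportions.
\begin{itemize}
\item For the group $\{k\}$, take $d_k$ together with a set of law $\mathsf P_k^\bullet$.
\item For a multicast group $U$, draw $m$ from $\mathrm{Bin}(K-1,\rho)$ conditioned on being typical. Draw a uniform set $\widehat U\supseteq U$ of $m+1$ users. Take the files requested by $\widehat U$, and add each unrequested file independently with probability $\rho$.
\end{itemize}

\emph{Packets.} A multicast signal with group $U$ takes a packet of class $U\triangle\{j\}$ from each requested file $d_j$ in its support. It takes a packet of class $U$ from each unrequested file in its support. No packet is used twice within a group. Finally, a unicast signal for $k$ takes the corresponding missing packet of file $d_k$. From each other file in its support, it takes a packet cached by $k$ that occurs in no other signal of user $k$.
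\end{construction}

\begin{theorem}\label{th-second}
Fix $\mu\in(0,1)$. As $K\to\infty$, uniformly in $N\ge2K-1$, the optimal private rate for uncoded placement and distinct demands is
\[
\Rd=R_0+\frac{\Phi\big(\frac{1-\mu}{\mu}\big)+o(1)}{\mu^3K^2}.
\]
The upper bound holds for all $N\ge K$ and is achieved by secure schemes.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{th-lower}. For the upper bound we verify Construction \ref{const-sparse}. None of the estimates involves $N$.

\emph{The supports are well defined.} For $t_0<t<t_1$ we have $a_{t+1}/a_t=1-\mu+o(1)$ uniformly, and $a_{t_0+1}$ is bounded away from zero. So $\delta=\exp(-\Theta(\log^2K))$. By Hoeffding's inequality, $\mathrm{Bin}(K-1,\rho)$ is atypical with probability $\exp(-\Omega(K^{1/3}))$, which is at most $\delta$. Hence $\mathsf P_k^\bullet$ is a probability distribution. Also $|U|<t_1\le(\mu+\varepsilon)K\le m$, so $\widehat U$ exists.

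\emph{There are enough packets.} Consider the $\alpha_{|U|-1}$ signals of a multicast group $U$.
\begin{itemize}
\item If $j\in U$, file $d_j$ occurs in all of them. This uses each packet of class $U\setminus\{j\}$ exactly once.
\item An unrequested file occurs in $\rho\alpha_{|U|-1}\le\alpha_{|U|}$ of them.
\item If $j\notin U$, file $d_j$ occurs in a fraction $(\E m+1-|U|)/(K-|U|)=O(\varepsilon)$ of them. This fraction is at most $\rho^2$ for large $K$, and $\rho^2\alpha_{|U|-1}\le\alpha_{|U|+1}$.
\end{itemize}
In each file, different multicast groups use different classes. So no packet is repeated among the multicast signals.

Now fix $k$. Among its multicast signals with a given group size, $U\setminus\{k\}$ is uniformly distributed. Given $m$, the set $\widehat U\setminus\{k\}$ is therefore a uniform $m$-subset of the other users. Thus the supports of these signals, with $d_k$ removed, have the proportions $\mathsf P_k^\circ$. Over all the signals of user $k$, the proportions are
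\begin{equation}\label{eq-mix}
(1-\delta)\mathsf P_k^\circ+\delta\mathsf P_k^\bullet=\mathsf P_k .
\end{equation}
Each file other than $d_k$ consequently occurs in $\rho(1-\bar t/K)F=(\mu(1-\mu)+o(1))F$ signals of user $k$. That user caches $(\mu-o(1))F$ packets of the file, so its unicast signals can be filled as required.

\emph{Conclusion.} Conditions C1 and C2 hold by construction. Condition C3 follows from \eqref{eq-mix}, since $\mathsf P_k$ depends only on $d_k$. The memory ratio is $\bar t/K\le\mu$. There are at most $\sum_t\binom K{t+1}\alpha_t=FR_a$ multicast signals and at most $K\delta F$ unicast signals. As $K\delta=o(K^{-2})$, Theorem \ref{th-design} and Lemma \ref{le-profile} complete the proof.
\end{proof}

\subsection{The case $K=2$}
\begin{construction}\label{const-two}
Let $L=N-1\ge2$ and $0\le\ell\le L$. Take $\binom{L-1}{\ell}$ labels of class $\emptyset$, $\binom{L-1}{\ell-1}$ labels of each of the classes $\{0\}$ and $\{1\}$, and $\binom{L-2}{\ell-2}$ labels of class $\{0,1\}$. Binomial coefficients out of range are zero. Form the following signals without repeating a packet.
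\begin{itemize}
\item For each set of $\ell-1$ unrequested files, form a signal with group $\{0,1\}$. It contains a packet of class $\{1\}$ from file $d_0$, one of class $\{0\}$ from file $d_1$, and one of class $\{0,1\}$ from each file of the set.
\item For each $k$ and each set of $\ell$ unrequested files, form a signal with group $\{k\}$. It contains a packet of class $\emptyset$ from file $d_k$, and one of class $\{k\}$ from each file of the set.
\end{itemize}
\end{construction}
Example \ref{ex-small} is the case $L=3$, $\ell=2$.

\begin{theorem}\label{th-two}
Let $K=2$ and $L=N-1\ge2$. As a function of $\mu$, the rate $\Rd$ is the linear interpolation of $(1,0)$ and the points
\[
(\mu_\ell,R_\ell)=\left(1-\frac{L(L-1)}{D_\ell},\ \frac{(L-1)(2L-\ell)}{D_\ell}\right),\qquad D_\ell=L(L-1)+\ell(L+\ell-2),\quad 0\le\ell\le L .
\]
In particular, $\Rd=1-\mu$ for $\mu\ge2/3$, and
\begin{equation}\label{eq-ellipse}
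\lim_{N\to\infty}\Rd=\frac{5(1-\mu)-\sqrt{(1-\mu)(1+3\mu)}}{2}\qquad\text{for }0\le\mu\le2/3 .
\end{equation}
\end{theorem}
\begin{proof}
In Construction \ref{const-two}, an unrequested file occurs in $\binom{L-2}{\ell-2}$ signals with group $\{0,1\}$, and in $\binom{L-2}{\ell-1}\le\binom{L-1}{\ell-1}$ signals with group $\{k\}$. So there are enough packets, and every missing requested packet is used once. This gives C1 and C2. User $k$ sees its own file with each $\ell$-subset of the other $L$ files exactly once, which gives C3.

Each user misses $\binom L\ell$ packets of a file. We have $F=\binom L\ell+\binom{L-1}{\ell-1}+\binom{L-2}{\ell-2}$ and $S=2\binom L\ell-\binom{L-1}{\ell-1}$. The three terms of $F$ are in the proportion $L(L-1):\ell(L-1):\ell(\ell-1)$, so the design achieves $(\mu_\ell,R_\ell)$.

The memory ratios satisfy $0=\mu_0<\cdots<\mu_L=2/3$. At the $i$th point, the left side of \eqref{eq-two} minus the right side equals $L(L-1)(i-\ell)(i-\ell-1)/D_i$. Thus \eqref{eq-two} is tight at the points $\ell$ and $\ell+1$, and the bound $\Rd\ge1-\mu$ is tight at the points $(2/3,1/3)$ and $(1,0)$. Memory sharing proves the first claim.

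If $\ell/L\to\rho\in[0,1]$, then $1-\mu_\ell\to1/(1+\rho+\rho^2)$ and $R_\ell\to(2-\rho)/(1+\rho+\rho^2)$. Eliminating $\rho$ gives \eqref{eq-ellipse}, which is an arc of an ellipse.
\end{proof}

\subsection{Performance analysis}
For fixed $\mu\in(1/2,1)$ and $K\to\infty$, the SPDA bound \eqref{eq-SPDA} tends to $\mu(1-\mu)/(2\mu-1)$, while the rate in Theorem \ref{th-full} tends to $(1-\mu)/\mu$. The ratio of these limits is $\mu^2/(2\mu-1)$, which is unbounded as $\mu$ decreases to $1/2$. The improvement keeps the features of \cite{CLW}: uncoded placement, public groups, one packet of every file in each signal, and parameters independent of $N$.

Table \ref{tab-compare} gives values for $K=10$. In each row Construction \ref{const-full} has both smaller memory and smaller rate. Its subpacketization is larger in the first three rows and smaller in the last.

\begin{table}[!htbp]
\centering
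\caption{Comparison for $K=10$ and distinct demands}\label{tab-compare}
\begin{tabular}{|l|c|c|c||c|c|c|c|}
\hline
Scheme in \cite{CLW} & $\mu$ & $R$ & $F$ & Construction \ref{const-full} & $\mu$ & $R$ & $F$\\ \hline
Theorem 3, $t=1$ & 0.526 & 2.368 & 19 & $t=3$ & 0.519 & 0.876 & 968\\ \hline
Theorem 3, $t=4$ & 0.625 & 0.750 & 336 & $t=5$ & 0.599 & 0.605 & 638\\ \hline
Theorem 4, $t=3$ & 0.705 & 0.737 & 285 & $t=6$ & 0.663 & 0.456 & 386\\ \hline
Theorem 5, $t=6$ & 0.745 & 0.364 & 330 & $t=7$ & 0.739 & 0.318 & 176\\ \hline
\end{tabular}
\end{table}

Our bounds also show that two assumptions of \cite{CLW} affect the optimal rate. Fix $\mu\in(0,1)$, and let $K$ be large and $N\ge2K-1$. First, by Theorem \ref{th-repeat}, Construction \ref{const-sparse} has a smaller rate than every scheme with uncoded placement that is private on all demands. Second, the coded placement of \cite{YT} achieves the rate $(K-t)/(t+1)$ with $M=1+t(N-1)/K$, so its gap from $\RMN$ is $O(1/N)$. By Theorem \ref{th-lower}, it beats every private scheme with uncoded placement when $N/K^2\to\infty$.

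\section{Conclusion}\label{sec-concl}
We studied how far SPDA schemes can be improved while the placement stays uncoded. For a fixed memory ratio in $(0,1)$, non-colluding users and at least $2K-1$ files, privacy of distinct demands costs $\Theta(1/K^2)$ in rate, with the leading term given by \eqref{eq-main}. Privacy of all demands costs $\Theta(1/K)$. For two users with distinct demands and $N\ge3$, we found the exact tradeoff.

We have not determined the leading constant for repeated demands, and our lower bounds above $\RMN$ do not cover $K\le N<2K-1$. In addition, the subpacketization of Constructions \ref{const-sparse} and \ref{const-two} grows with $N$. For $1/2<\mu<1$, the best second-order term with subpacketization independent of $N$ lies between those of Theorems \ref{th-second} and \ref{th-full}, and we leave its value open.

\end{document}
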